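\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib,fullpage,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\CR}{\mathrm{CR}}
\newcommand{\re}{\mathbb{R}}

\title{Stability-Penalty Matching for Follow-the-Regularized-Leader:\\
A Short Proof and the Exact Competitive Ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stability-penalty matching (SPM) is a rule for tuning the learning rate of
Follow-the-Regularized-Leader. Ito, Tsuchiya and Honda proved that it is
$4\sqrt{\xi}$-competitive when the penalty components are $\xi$-approximately
non-increasing, and that on all inputs it satisfies the bounds needed for
best-of-both-worlds regret. We give a short, self-contained proof of their
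theorem, covering every variant of the rule in it. The matched costs are areas
of disjoint rectangles, and integrating one function over these rectangles gives
an inequality from which all the bounds follow. The argument also lowers the
competitive ratio to $\sqrt{2\xi}$, and we show that no policy does better.
\end{abstract}

\section{Introduction}
Many algorithms for online learning and bandit problems are instances of
\textit{follow-the-regularized-leader} (FTRL). In round $t$, FTRL minimizes the
cumulative estimated loss plus $\beta_t$ times a convex regularizer, where
$1/\beta_t$ is the learning rate. Its usual analysis
\citep[Exercise 28.12]{lattimore2020} bounds the regret in terms of
\begin{align}
\label{eq:F}
F(\beta_{1:T})
=\underbrace{\sum_{t=1}^T\frac{z_t}{\beta_t}}_{\text{stability}}
+\underbrace{\sum_{t=1}^T(\beta_t-\beta_{t-1})h_t}_{\text{penalty}},
\qquad \beta_0=0,
\end{align}
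where $z_t\ge0$ and $h_t>0$ come from the problem and the regularizer.

\citet{ito2024} studied the online minimization of \eqref{eq:F}. They compared
the cost $F^\pi$ of a policy $\pi$ with the cost $F^*$ of the best
non-decreasing sequence in hindsight, through the \textit{competitive ratio}
$\CR=F^\pi/F^*$. Their policy, \textit{stability-penalty matching} (SPM), makes
the two costs of each round equal:
\begin{align}
\label{eq:spm}
\frac{z_t}{\beta_t}=(\beta_t-\beta_{t-1})h_t .
\end{align}
Their main theorem bounds the cost of SPM in terms of $F^*$ and in terms of
$(z_{1:T},h_{1:T})$. It is their Theorem~2, stated in full as their Theorem~3.
(We use the numbering of the arXiv version.)

That proof uses six lemmas and two auxiliary functionals. It bounds $F$ by a
functional $G$, bounds $G$ by a sum $H$ over the dyadic levels of $h_t$, and
separately bounds $F^*$ from below by $H$ after passing to a monotone envelope
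of $h_{1:T}$. The variants with delayed information require a second partition
of the rounds and an estimate for $H$ under a shift of indices. The later
analyses that we know of reuse or adapt these steps
\citep{tsuchiya2024,nguyen2025,lee2026}. Appendix~\ref{sec:related} discusses
them and credits the ideas we borrow.

\subsection{Main contribution}
We replace this chain by one inequality about rectangles
(Lemma~\ref{lem:rect}) and one telescoping sum (Lemma~\ref{lem:shift}). The
proof does not partition the rounds, estimate the growth of $\beta_t$, or bound
$F^*$ from below. It also gives smaller constants, as Table~\ref{tab:CR} shows.

\begin{table}[t]
\centering
\caption{Bounds of the form $F^\pi\le cF^*+e$ for $h_{1:T}\in H_\xi^T$.}
\label{tab:CR}
\begin{tabular}{lccc}
\toprule
Known when choosing $\beta_t$ & $c$ in \citet{ito2024} & $c$ here & $e$ here\\
\midrule
$z_{1:t},h_{1:t}$ & $4\sqrt\xi$ & $\sqrt{2\xi}$ & $0$\\
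$z_{1:t-1},h_{1:t}$ & $4\sqrt\xi$ & $\sqrt{2\xi}$ & $2z_{\max}/\beta_1+\beta_1h_1$\\
$z_{1:t},h_{1:t-1},\xi$ & $4\sqrt\xi$ & $\sqrt{2\xi}$ & $\sqrt{8\xi h_1z_{\max}}$\\
$z_{1:t-1},h_{1:t-1},\xi$ & $4\sqrt\xi$ & $\sqrt{2\xi}$ & $2z_{\max}/\beta_1+\beta_1h_1$\\
\midrule
Lower bound on the worst-case $\CR$ & $\sqrt\xi$ & $\sqrt{2\xi}$ & --\\
\bottomrule
\end{tabular}
\end{table}

For $\xi\ge1$, the \textit{$\xi$-approximately non-increasing} sequences form
the set
\[
H_\xi^T=\{h_{1:T}\in\re_{>0}^T\mid h_t\le\xi h_s\text{ whenever }s\le t\}.
\]
Let $\rho_T(\pi,\xi)$ be the supremum of $\CR$ over $z_{1:T}\in\re_{\ge0}^T$ and
$h_{1:T}\in H_\xi^T$. We first state the limit that applies to every policy.

\begin{theorem}
\label{thm:LB}
For every $\xi\ge1$ and every policy
$\pi=\{\pi_t:(z_{1:t},h_{1:t})\mapsto\beta_t\}_{t\in\mathbb N}$, we have
$\rho_T(\pi,\xi)\ge\sqrt\xi$ for each $T\ge2$, and
$\sup_T\rho_T(\pi,\xi)\ge\sqrt{2\xi}$.
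\end{theorem}

The proof is in Appendix~\ref{sec:LB}. The first claim implies Theorem~1 of
\citet{ito2024}, whose lower bound $\sqrt{\xi(T-1)}/(\sqrt T+\xi)$ is strictly
less than $\sqrt\xi$ and vanishes at $T=1$. SPM attains the constant in the
second claim.

\begin{theorem}
\label{thm:UB}
The policy \eqref{eq:spm} satisfies $F^\pi\le\sqrt{2\xi}\,F^*$ for all $\xi\ge1$,
$z_{1:T}\in\re_{\ge0}^T$ and $h_{1:T}\in H_\xi^T$. For all
$z_{1:T}\in\re_{\ge0}^T$ and $h_{1:T}\in\re_{>0}^T$, it also satisfies
\[
F^\pi\le\min\left\{
\inf_{\varepsilon\ge1/T}
\sqrt{16\log(\varepsilon T)\sum_{t=1}^Tz_th_t+\frac{8z_{\max}h_{\max}}{\varepsilon}},\
\sqrt{8h_{\max}\sum_{t=1}^Tz_t}\right\}.
\]
\end{theorem}

This is a special case of Theorem~\ref{thm:main} in Section~\ref{sec:SPM},
which also treats policies that must choose $\beta_t$ before seeing $z_t$ or
$h_t$.

\subsection{Application: best-of-both-worlds regret bounds}
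\citet{ito2024} derive their guarantees for multi-armed, graph, linear and
contextual bandits from their Proposition~1. The two estimates of $F$ used in
the proof of that proposition follow from Theorem~\ref{thm:main}(a), applied to
Rule~2 and the penalty sequence $(h_1,h_1,h_2,\dots,h_{T-1})$. Our argument can
therefore replace theirs in these applications. The bandit-specific estimates
for Tsallis entropy are separate from the main theorem, and we do not revisit
them.

\section{Problem Setup}
An instance consists of $z_{1:T}\in\re_{\ge0}^T$ and $h_{1:T}\in\re_{>0}^T$. We
write $[T]=\{1,\dots,T\}$, and the subscript $\max$ denotes a maximum over $[T]$.
Logarithms are natural. We set $0/0=0$ and $z/0=\infty$ for $z>0$, which covers
instances that begin with $z_1=0$.

As in \citet{ito2024}, a policy is a sequence of deterministic maps, independent
of $T$, the $t$-th of which computes $\beta_t\ge0$ from the data available in
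round $t$. Its cost $F^\pi$ is the resulting value of \eqref{eq:F}. The benchmark
on the same instance is
\[
F^*=\inf\{F(u_{1:T})\mid 0<u_1\le\dots\le u_T\},\qquad u_0=0.
\]
Allowing $u_1=0$ gives the same infimum, since adding $a>0$ to each of
$u_1,\dots,u_T$ increases $F$ by at most $ah_1$.

\section{Stability-Penalty Matching}
\label{sec:SPM}
Suppose that a number $\hat h_t\ge h_t$ is known when $\beta_t$ is chosen. The
two rules of \citet{ito2024} are
\begin{align*}
\text{Rule 1:}&\quad\beta_0=0,
&\beta_t&=\beta_{t-1}+\frac{z_t}{\beta_t\hat h_t}\qquad(t\ge1),\\
\text{Rule 2:}&\quad\beta_1>0,
&\beta_{t+1}&=\beta_t+\frac{z_t}{\beta_t\hat h_{t+1}}\qquad(t\ge1).
\end{align*}
Explicitly, Rule~1 sets
$\beta_t=\frac12\bigl(\beta_{t-1}+(\beta_{t-1}^2+4z_t/\hat h_t)^{1/2}\bigr)$.
Besides $\hat h_t=h_t$, they consider
\begin{align}
\label{eq:hath}
\hat h_1=\xi h_1,\qquad \hat h_t=\xi\min_{s<t}h_s\quad(t\ge2),
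\end{align}
which satisfies $\hat h_t\ge h_t$ on $H_\xi^T$. To handle both rules together,
put
\[
(g_t,\kappa)=
\begin{cases}
(\hat h_t,\ 0)&\text{for Rule 1},\\
(\hat h_{t+1},\ 2z_{\max}/\beta_1+\beta_1h_1)&\text{for Rule 2}.
\end{cases}
\]
Here $\hat h_{T+1}$ may be any positive number, as it does not affect
$\beta_{1:T}$.

\begin{theorem}
\label{thm:main}
Let $\beta_{1:T}$ follow Rule~1 or Rule~2, with $\hat h_t\ge h_t$ for $t\in[T]$.
\begin{itemize}
\item[(a)] For every $r\ge1$,
\[
F(\beta_{1:T})\le
\sqrt{16(\log r)\sum_{t=1}^Tz_tg_t+\frac{8g_{\max}}{r}\sum_{t=1}^Tz_t}\;+\kappa .
\]
\item[(b)] Let $h_{1:T}\in H_\xi^T$. For either rule with $\hat h_t=h_t$, and for
Rule~2 with \eqref{eq:hath},
\[
F(\beta_{1:T})\le\sqrt{2\xi}\,F^*+\kappa .
\]
\item[(c)] Let $h_{1:T}\in H_\xi^T$. For Rule~1 with \eqref{eq:hath},
\[
F(\beta_{1:T})\le\sqrt{2\xi}\,F^*+\sqrt{8\xi h_1z_{\max}} .
\]
\end{itemize}
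\end{theorem}

In (a), take $r=1$, or take $r=\varepsilon T$ and use
$\sum_tz_t\le Tz_{\max}$. This gives
\[
F(\beta_{1:T})\le\min\left\{
\inf_{\varepsilon\ge1/T}
\sqrt{16\log(\varepsilon T)\sum_{t=1}^Tz_tg_t+\frac{8z_{\max}g_{\max}}{\varepsilon}},\
\sqrt{8g_{\max}\sum_{t=1}^Tz_t}\right\}+\kappa,
\]
which contains both displayed bounds of \citet[Theorem~3]{ito2024}. Parts (b)
and (c) give its four bounds in terms of $F^*$.\footnote{Two of those four are
printed in the arXiv version with $z_{\max}\beta_1$ in the additive term. This is
a misprint for $z_{\max}/\beta_1$, which is what the proof there uses. The
printed form fails for $T=1$, $z_1=h_1=1$ and $\beta_1\to0$.}
Rule~1 with $\hat h_t=h_t$ gives Theorem~\ref{thm:UB}. Together with
Theorem~\ref{thm:LB}, this determines the value that
\citet[Corollary~1]{ito2024} placed in $[\sqrt\xi,4\sqrt\xi]$.

\begin{corollary}
For every $\xi\ge1$, we have $\inf_\pi\sup_T\rho_T(\pi,\xi)=\sqrt{2\xi}$. The
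policy \eqref{eq:spm} attains the infimum for all $\xi$ simultaneously.
\end{corollary}

The proof of Theorem~\ref{thm:main} rests on two lemmas, each proved in a few
lines in Appendix~\ref{sec:proofs}. The first comes from viewing the matched
cost of round $t$ as the area of a rectangle with base $(x_{t-1},x_t]$ and height
$g_t$. These rectangles are disjoint, whatever their heights.

\begin{lemma}
\label{lem:rect}
Let $0\le x_0\le\dots\le x_T$, and let $g_t>0$ and
$0\le z_t\le g_tx_t(x_t-x_{t-1})$ for $t\in[T]$. Then every non-increasing
function $B:[0,g_{\max}]\to\re_{>0}$ satisfies
\[
\sum_{t=1}^T\frac{z_t}{x_t}\le
\sum_{t=1}^T\frac{z_t}{B(g_t)}+\frac12\int_0^{g_{\max}}B(y)\,dy .
\]
\end{lemma}

The second is the standard way to pay for a delay of one round
\citep[proof of Lemma~14]{gaillard2014}.

\begin{lemma}
\label{lem:shift}
If $0<x_0\le\dots\le x_T$ and $z_{1:T}\in\re_{\ge0}^T$, then
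$\sum_{t=1}^Tz_t/x_{t-1}\le\sum_{t=1}^Tz_t/x_t+z_{\max}/x_0$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For Rule~1, let $x_t=\beta_t$, so that $z_t=g_tx_t(x_t-x_{t-1})$. The penalty of
round $t$ is at most $z_t/\beta_t$, hence $F(\beta_{1:T})\le2\sum_tz_t/x_t$.

For Rule~2, let $x_t=\beta_{t+1}$, so that $z_t=g_tx_{t-1}(x_t-x_{t-1})$. The
penalty of round $t\ge2$ is at most $z_{t-1}/\beta_{t-1}$. By
Lemma~\ref{lem:shift},
$F(\beta_{1:T})\le\beta_1h_1+2\sum_tz_t/x_{t-1}\le2\sum_tz_t/x_t+\kappa$.

In both cases Lemma~\ref{lem:rect} applies, and for every positive
non-increasing $B$ it gives
\begin{align}
\label{eq:master}
F(\beta_{1:T})\le\sum_{t=1}^T\frac{2z_t}{B(g_t)}+\int_0^{g_{\max}}B(y)\,dy+\kappa .
\end{align}
It remains to choose $B$.

\medskip\noindent\textit{Part (a): a hyperbola.}
By continuity we may assume $r>1$. Take $B(y)=\lambda/(y+\delta)$ with
$\lambda>0$ and $\delta=g_{\max}/(r^2-1)$. Its integral is $2\lambda\log r$, so
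\[
F(\beta_{1:T})-\kappa
\le\inf_{\lambda>0}\left\{\frac2\lambda\sum_{t=1}^Tz_t(g_t+\delta)+2\lambda\log r\right\}
=4\sqrt{(\log r)\sum_{t=1}^Tz_t(g_t+\delta)} .
\]
Since $2\log r\le r-1/r$, we have $\delta\log r\le g_{\max}/(2r)$, and (a)
follows.

\medskip\noindent\textit{Parts (b) and (c): a staircase.}
Fix a comparator $0=u_0<u_1\le\dots\le u_T$ and a number $a\ge0$, and take
\[
B(y)=\sqrt{\frac2\xi}\left(a+\sum_{s=1}^T(u_s-u_{s-1})\mathbf 1[y\le\xi h_s]\right).
\]
When $\hat h_t=h_t$, choose $\hat h_{T+1}=h_T$. In all four cases
$g_{\max}\le\xi h_1$, so $B$ is positive on $[0,g_{\max}]$ and
\begin{align}
\label{eq:int}
\int_0^{g_{\max}}B(y)\,dy\le\sqrt{2\xi}\left(ah_1+\sum_{s=1}^T(u_s-u_{s-1})h_s\right).
\end{align}

In (b), we have $g_t\le\xi h_s$ for all $s\le t$, by the definition of $H_\xi^T$
or by \eqref{eq:hath}. Hence $2/B(g_t)\le\sqrt{2\xi}/u_t$. With $a=0$,
\eqref{eq:master} and \eqref{eq:int} give
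$F(\beta_{1:T})\le\sqrt{2\xi}\,F(u_{1:T})+\kappa$. Taking the infimum over
$u_{1:T}$ proves (b).

In (c), we have $g_t\le\xi h_s$ for all $s<t$. For $a>0$ this gives
$2/B(g_t)\le\sqrt{2\xi}/(a+u_{t-1})$. Lemma~\ref{lem:shift}, applied to the
sequence $a+u_t$, gives $\sum_tz_t/(a+u_{t-1})\le\sum_tz_t/u_t+z_{\max}/a$. Thus
\eqref{eq:master} and \eqref{eq:int} yield
\[
F(\beta_{1:T})\le\sqrt{2\xi}\left(F(u_{1:T})+\frac{z_{\max}}a+ah_1\right).
\]
Taking the infimum over $u_{1:T}$ and $a>0$ proves (c).
\end{proof}

\appendix

\section{Additional Related Work}
\label{sec:related}
\paragraph{Analyses of SPM}
The problem, the class $H_\xi^T$, the rules and the form of the bounds are due to
\citet{ito2024}, as is the penalty sequence used in Appendix~\ref{sec:LB}. An
earlier learning rate adapting to both $z_t$ and $h_t$ appears in
\citet{tsuchiya2023}. \citet{tsuchiya2024} extend SPM to problems with minimax
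regret $\Theta(T^{2/3})$, again through auxiliary functionals and levels of
$h_t$. \citet{nguyen2025} adapt the partition of rounds to very large $z_t$ and
quote the original bound on $G$. \citet{lee2026} adapt the original lemmas to
follow-the-perturbed-leader.

\paragraph{Constant penalty components}
Competitive analysis of a regret bound goes back at least to
\citet{mcmahan2010}. Their Corollary~1 obtains the ratio $\sqrt2$ in what is, in
our notation, the case of constant $h_t$, with $\beta_t$ proportional to
$(\sum_{s\le t}z_s)^{1/2}$. Theorem~\ref{thm:UB} shows that SPM keeps this
constant for all non-increasing $h_{1:T}$.

\paragraph{Comparing sums with integrals}
Adaptive learning rates are commonly analyzed by inequalities that compare a sum
with the integral of a monotone function of one variable
(\citealp[Lemma~3.5]{auer2002}; \citealp[Lemma~14]{gaillard2014}).
Lemma~\ref{lem:rect} carries this technique to two variables. The new ingredient
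is the free function $B$, which lets one inequality give both the competitive and
the logarithmic bounds. Lemma~\ref{lem:shift} is not new.

\section{Lower Bound on the Competitive Ratio}
\label{sec:LB}
\begin{proof}[Proof of Theorem~\ref{thm:LB}]
We use $h_{1:T}=(1,\xi,\dots,\xi)\in H_\xi^T$ and positive $z_{1:T}$ with
$z_1=1$. Then $\beta_1=\pi_1(1,1)$ is the same on all these instances. If some
$\beta_t$ is zero, the ratio is infinite, so assume $\beta_t>0$. By \eqref{eq:F}
and by comparison with the best constant sequence,
\begin{align}
\label{eq:LB}
F^\pi+(\xi-1)\beta_1=\sum_{t=1}^T\frac{z_t}{\beta_t}+\xi\beta_T,
\qquad
0<F^*\le2\sqrt{\sum_{t=1}^Tz_t}.
\end{align}

For the first claim, fix $T\ge2$ and take $z_{1:T}=(1,\dots,1,N)$. The AM--GM
inequality gives $F^\pi\ge2\sqrt{\xi N}-(\xi-1)\beta_1$, while
$F^*\le2\sqrt{N+T-1}$. Letting $N\to\infty$ gives $\rho_T(\pi,\xi)\ge\sqrt\xi$.

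For the second claim, suppose that $\sup_T\rho_T(\pi,\xi)<\rho<\infty$. Take
$z_t=1$ for all $t$, and put $S_t=\sum_{s\le t}1/\beta_s$. Applying
\eqref{eq:LB} with horizon $t$ shows that $S_t+\xi\beta_t\le2\rho\sqrt t$ for all
large $t$. For such $t$, AM--GM gives $\xi\beta_tS_t\le\rho^2t$, and so
\[
\log\frac{S_t}{S_{t-1}}\ge1-\frac{S_{t-1}}{S_t}=\frac1{\beta_tS_t}\ge\frac{\xi}{\rho^2t}.
\]
Summing yields $\log S_T\ge(\xi/\rho^2)\log T-O(1)$ as $T\to\infty$. On the other
hand, $S_T\le2\rho\sqrt T$ yields $\log S_T\le\frac12\log T+O(1)$. Hence
$\rho\ge\sqrt{2\xi}$ for every such $\rho$, which proves the claim.
\end{proof}

\section{Omitted Proofs in Section~\ref{sec:SPM}}
\label{sec:proofs}
\subsection{Proof of Lemma~\ref{lem:rect}}
\begin{proof}
On $[0,\infty)\times[0,g_{\max}]$, the function $f(x,y)=\max\{0,1-x/B(y)\}$ is
nonnegative and non-increasing in each variable. The rectangle
$R_t=(x_{t-1},x_t]\times[0,g_t]$ has area at least $z_t/x_t$, and
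$f\ge f(x_t,g_t)$ on it. Therefore
\[
\frac{z_t}{x_t}-\frac{z_t}{B(g_t)}\le\frac{z_t}{x_t}\,f(x_t,g_t)\le\iint_{R_t}f(x,y)\,dx\,dy .
\]
(If $x_t=0$, then $z_t=0$ and all three expressions vanish.) The rectangles are
disjoint and $\int_0^\infty f(x,y)\,dx=B(y)/2$, so summing over $t$ proves the
lemma.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:shift}}
\begin{proof}
The differences $1/x_{t-1}-1/x_t$ are nonnegative and sum to at most $1/x_0$.
Hence $\sum_{t=1}^Tz_t(1/x_{t-1}-1/x_t)\le z_{\max}/x_0$.
\end{proof}

\end{document}
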